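# Boosting Smoothing Splines: How Long Is the Path to the Saturated Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Component-wise boosting of cubic smoothing splines is the prototype of a boosted additive model. Schulte and Rügamer (2025) showed that it converges to the saturated model under every selection rule. We determine how fast this can happen for $n$ random observations of $d$ covariates. With step size $\nu$, their argument needs at least order $n^6/\nu$ iterations to halve the residual. This is sharp for one covariate. With two covariates, greedy boosting needs only $n^4(\log n)^{2+o(1)}/\nu$ iterations, and with any fixed $d\ge3$ it needs $n^4(\log n)^{1+o(1)}/\nu$. For independent uniform covariates with $\log n\lesssim d\le n/\log n$, the exact order is $n^4/(\nu d^3)$. In each case we prove a matching lower bound for all selection rules and all step sizes up to $\nu$, even if they are chosen with full knowledge of the data.

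## 1 INTRODUCTION

Boosted additive models (BAMs) are fitted by repeatedly smoothing the residuals against one covariate and adding a fraction of the result to the model. With cubic smoothing splines as base learners, this is the algorithm of Bühlmann and Yu (2003). It is valued for overfitting slowly. Schulte and Rügamer (2025, Proposition 3) proved that it nevertheless interpolates the data in the limit, however the covariates are selected.

**Related Literature** Linear rates for boosting and greedy coordinate descent are given by Freund et al. (2017), Lu and Mazumder (2020), Nutini et al. (2022) and Schulte and Rügamer (2025, Theorem 2). They involve a design-dependent constant whose order, to our knowledge, was unknown for several smoothing splines. The closest lower bound is due to Zou and Ding (2024), who show that backfitting an additive Gaussian process on a Latin hypercube contracts no faster than $1-O(1/n)$. Backfitting converges to a penalized fit, and its slow directions are smooth. The slow directions of boosting are rough.

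Classical stability bounds for kernel interpolation use the separation of the points (Schaback, 1995). Applied to each covariate separately, they cannot detect any gain from combining covariates. Paths with axis-parallel segments have long been known to govern approximation by sums of univariate functions (Diliberto and Straus, 1951), and rectangles make additive kernel matrices singular (Durrande et al., 2011). We quantify the effect of approximate paths in a random sample. Their role resembles that of long chains at the bottom of the spectrum of a subcritical random graph (Khorunzhiy et al., 2006).

**Problem Statement** The existing convergence proof multiplies the contraction factors of single smoothers, and the general block-wise rate carries a factor $1/d$. We ask how far these guarantees can be improved, either by a better analysis or by a better selection rule.

**Our Contributions**

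1. For one covariate, the existing argument is sharp and gives order $n^6$.
2. For fixed $d\ge2$, it can be improved by a factor $n^2$, up to logarithms, and no further. We determine the exponent of the logarithm, which is 2 for $d=2$ and 1 for $d\ge3$.
3. For growing $d$, we obtain the exact order $n^4/d^3$. It also governs the time needed to fit ordinary Gaussian noise.

## 2 BACKGROUND

### 2.1 Notation

The points $x_1,\dots,x_n\in[0,1]^d$ are i.i.d. with a density between $1/M$ and $M$. We write $[n]=\{1,\dots,n\}$, $L=\log n/\log\log n$, and $\|\cdot\|$ for the Euclidean and operator norms. For a univariate function $g$, let $g_{[j]}=(g(x_{ij}))_{i\in[n]}$. The response $y\in\mathbb R^n$ is arbitrary unless we refer to the model
$$y_i=f^*(x_i)+\sigma\varepsilon_i,\qquad \|f^*\|_\infty\le1,\qquad \varepsilon\sim\mathcal N(0,I), \tag{1}$$
where $\sigma>0$ is fixed and $\varepsilon$ is independent of the design.

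Positive constants $c,C$ may change from line to line. They never depend on $n$ or $\nu$. A statement holds *typically* if, for every $\alpha>0$, its constants can be chosen so that it has probability at least $1-\alpha$ for all large $n$.

### 2.2 Smoothing Splines

Fix $\lambda>0$. This is the usual regime in which the base learners have bounded degrees of freedom. Given $r\in\mathbb R^n$, the $j$th base learner returns
$$\hat g=\arg\min_{g\in H^2[0,1]}\ n^{-1}\|r-g_{[j]}\|^2+\lambda\int_0^1g''^2 .$$
Its fitted values are $S_jr$, where $S_j$ is symmetric with eigenvalues in $(0,1]$.

Let $\mathcal A$ be the space of functions $G(x)=\sum_jg_j(x_j)$ with $g_j\in H^2[0,1]$, and let $R(G)=\sum_j\int g_j''^2$. The least roughness of an additive interpolant is a positive semi-definite quadratic form,
$$y^\top\Omega y=\inf\{R(G):G\in\mathcal A,\ G(x_i)=y_i\text{ for all }i\}.$$

### 2.3 Greedy or Arbitrary Selection

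Boosting starts from the zero function. In step $k$ it selects a covariate $j_k$ and adds $\nu_k\hat g$ to the model, so the residuals satisfy
$$r^{[0]}=y,\qquad r^{[k+1]}=(I-\nu_kS_{j_k})\,r^{[k]}.$$
Fix $\nu\in(0,1]$. A *run* is any choice of $j_k\in[d]$ and $\nu_k\in(0,\nu]$, possibly depending on all the data. A run is *greedy* if $\nu_k=\nu$ and $j_k$ minimizes $\|r^{[k]}-S_jr^{[k]}\|$, as in Algorithm 1 of Schulte and Rügamer (2025). We also count as greedy the Gauss-Southwell-Quadratic rule, which maximizes $r^{[k]\top}S_jr^{[k]}$.

We use two halving times:

- $T_{\rm gr}$ is the least $k$ such that, for every $y$, every greedy run has $\|r^{[k]}\|\le\|y\|/2$.
- $T_{\rm opt}$ is the least $k$ such that, for every $y$, some run has $\|r^{[k]}\|\le\|y\|/2$.

Clearly $T_{\rm opt}\le T_{\rm gr}$. If any rule guarantees $\|r^{[k]}\|^2\le\gamma^k\|y\|^2$ for all $y$ and $k$, then $1-\gamma\le3/T_{\rm opt}$. A lower bound on $T_{\rm opt}$ therefore limits every linear rate of this form.

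## 3 CONVERGENCE RATES OF SPLINE BOOSTING

Two constants of the design control the halving times:
$$\mu=\min_{\|r\|=1}\max_{j\in[d]}r^\top S_jr,\qquad \omega=\lambda_{\max}(\Omega).$$

**Proposition 1.** *Every greedy run satisfies $\|r^{[k]}\|^2\le(1-\nu\mu)^k\|y\|^2$. Moreover,*
$$n\lambda\omega/4\ \le\ \nu T_{\rm opt}\ \le\ \nu T_{\rm gr}\ \le\ 3/\mu .$$

The contraction bound is the standard descent argument of the works cited above. Our task is to estimate $\mu$ and $\omega$. All upper bounds below come from bounds on $1/\mu$, so they also give linear rates. Proofs are in Appendix B.

### 3.1 Warm Up: One Covariate

**Proposition 2.** *For $d=1$, typically $cn^5\le\omega\le Cn^5$ and $cn^{-6}\le\mu\le Cn^{-6}$. Hence*
$$cn^6\le\nu T_{\rm opt}\le\nu T_{\rm gr}\le Cn^6 .$$

The slow direction comes from the closest pair of observations, whose distance has order $n^{-2}$.

**Remark 1.** The proof of Schulte and Rügamer (2025, Proposition 3) uses the contraction factor $\max_j\|I-\nu S_j\|$, stated there for $\nu=1$. By Proposition 2, this factor is typically at least $1-C\nu n^{-6}$ for every $d$. A guarantee covering all selection rules cannot do better, since a rule may always select the first covariate.

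### 3.2 Several Covariates

Two observations that are close in one covariate can be separated by another. Our first main result measures the gain.

**Theorem 1.** *Fix $d\ge2$. Typically, for all $\nu\in(0,1]$,*
$$
\begin{aligned}
c\,n^4\Big(\frac{\log n}{\log\log n}\Big)^2&\le\nu T_{\rm opt}\le\nu T_{\rm gr}\le C\,n^4(\log n)^2&&\text{if }d=2,\\
c\,n^4\,\frac{\log n}{\log\log n}&\le\nu T_{\rm opt}\le\nu T_{\rm gr}\le C\,n^4\log n&&\text{if }d\ge3 .
\end{aligned}
$$
*The constant $C$ does not depend on $d$.*

For the upper bound, we link observations that are close in some covariate. The resulting graph is a forest of small trees, on which we prove a discrete Poincaré inequality. For the lower bound, we find a long staircase ($d=2$) or a large star ($d\ge3$) of nearly aligned observations. The main difficulty is to show that the rest of the sample prevents a smooth additive function from fitting a response supported there.

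**Remark 2.** Greedy selection is worst-case optimal among all rules, up to a factor of order $(\log\log n)^2$. No rule attains order $n^4$ for fixed $d$.

The gap between one and several covariates also occurs for ordinary noisy responses.

**Corollary 1.** *In model (1), the following hold typically. If $d=1$, every run has $\|r^{[k]}\|\ge c\sigma$ for all $k\le cn^6/\nu$. If $d\ge2$, every greedy run has $\|r^{[k]}\|\le1/n$ for all $k\ge Cn^4(\log n)^3/\nu$.*

Adding a single irrelevant covariate thus shortens the path to the saturated model by a factor of at least order $n^2/(\log n)^3$.

### 3.3 Many Covariates

When $d$ grows at least logarithmically, the logarithmic factors disappear.

**Theorem 2.** *Let the design be uniform on $[0,1]^d$ with $d\le n/\log n$. The following hold with probability tending to one, with constants depending only on $\lambda$ and $\sigma$.*

*(a) We have $\nu T_{\rm opt}\ge cn^4/d^3$. In model (1), every run satisfies*
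$$n^{-1}\|r^{[k]}\|^2\ge\sigma^2/50\qquad\text{for all }k\le cn^4/(\nu d^3).$$

*(b) There is an absolute constant $C_0$ such that $\mu\ge cd^3/n^4$ whenever $d\ge C_0\log n$. In this range,*
$$c\,n^4/d^3\le\nu T_{\rm opt}\le\nu T_{\rm gr}\le C\,n^4/d^3 .$$

**Remark 3.** For $2\le d<C_0\log n$, Theorems 1 and 2(a) show that $n^4/d^3$ is typically correct up to a factor $(\log n)^4$.

**Remark 4.** With its other constants held fixed, the rate of Schulte and Rügamer (2025, Theorem 2) deteriorates as blocks are added. For smoothing splines on independent covariates, the improvement in conditioning outweighs this effect. Even the total number $d\,T_{\rm gr}$ of spline fits decreases like $d^{-2}$ in the range of part (b).

## 4 DISCUSSION

For greedy selection with at least two covariates, the existing guarantee for spline boosting improves from $n^6$ to $n^4/d^3$, up to logarithms. Our lower bounds show that no analysis, selection rule or schedule of step sizes bounded by $\nu$ improves it further.

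**Practical Implications** The slow overfitting of BAMs depends strongly on the number of candidate covariates. In the range of Theorem 2(b), greedy boosting reduces the training error to a small fixed fraction of $\sigma^2$ after order $n^4/(\nu d^3)$ iterations. For $d=n/\log n$, this is only $n(\log n)^3/\nu$.

**Future Research** Theorem 1 leaves a gap of $(\log\log n)^2$ for $d=2$ and $\log\log n$ for $d\ge3$. Our lower bounds concern finite time, and do not determine the asymptotic rate of a single run as $k\to\infty$. They also do not cover momentum or steps longer than one.

---

# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

### A.1 Spline Inequalities

The normal equations of the base learner give
$$r^\top S_jr=\max_g\Big\{2\langle r,g_{[j]}\rangle-\|g_{[j]}\|^2-n\lambda\!\int g''^2\Big\}=\|\hat g_{[j]}\|^2+n\lambda\!\int\hat g''^2. \tag{2}$$
Suppose that functions $\varphi_b\in H^2[0,1]$ are nonzero on disjoint sets and satisfy $|\varphi_b|\le1$. Maximizing (2) over their span yields
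$$r^\top S_jr\ge\sum_b\frac{\langle r,(\varphi_b)_{[j]}\rangle^2}{n+n\lambda\int\varphi_b''^2}. \tag{3}$$

Divide $[0,1]$ into $q$ equal *cells*. The error of piecewise linear interpolation of $g$ at $t$ is $\int\psi(t,s)g''(s)\,ds$. Here
$$\psi(t,s)=-q\,(\min(t,s)-a)(b-\max(t,s))$$
if $t$ and $s$ lie in the same cell $[a,b]$, and $\psi(t,s)=0$ otherwise. In particular, $\int\psi(t,s)^2ds\le q^{-3}$.

Let $V_q$ be the space of additive functions whose components are continuous and linear on each cell. Then $\dim V_q\le2dq$. Let $G_q\in V_q$ be the component-wise interpolant of $G\in\mathcal A$. Cauchy–Schwarz gives
$$\int(G-G_q)^2\le dq^{-4}R(G),\qquad \sum_{i\in J}(G-G_q)(x_i)^2\le dAq^{-3}R(G), \tag{4}$$
provided that each cell of each coordinate contains at most $A$ of the points indexed by $J$.

### A.2 Concentration Inequalities

We use four standard results.

**(C1)** A binomial variable $X$ satisfies $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.

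**(C2)** If $X_i$ are independent positive semi-definite $D\times D$ matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i=sI$, then $\mathbb P(\lambda_{\min}(\sum_iX_i)\le s/2)\le De^{-s/(8b)}$ (Tropp, 2012, Theorem 1.1).

**(C3)** For $B\succeq0$ and standard Gaussian $\varepsilon$, we have $\mathbb P(\varepsilon^\top B\varepsilon>2\operatorname{tr}B+3t\|B\|)\le e^{-t}$ (a consequence of Laurent and Massart, 2000, Lemma 1).

**(C4)** A $\rho\times\rho'$ matrix $Y$ of independent random signs satisfies $\|YY^\top-\rho'I\|\le C(\sqrt{\rho'(\rho+t)}+\rho+t)$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1).

## B PROOFS AND DERIVATIONS

### B.1 Proof of Proposition 1

Write $r=r^{[t]}$ and $S=S_{j_t}$. Since $0\preceq S\preceq I$ and $\nu_t\le1$,
$$\|r^{[t]}\|^2-\|r^{[t+1]}\|^2\ge\nu_t\,r^\top(2S-S^2)r\ge\nu_t\,r^\top Sr. \tag{5}$$
A greedy rule maximizes one of these two quadratic forms over $j$. In either case the decrease is at least $\nu\max_jr^\top S_jr\ge\nu\mu\|r\|^2$. This proves the contraction and gives $T_{\rm gr}\le\lceil\log4/(\nu\mu)\rceil\le3/(\nu\mu)$.

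For any run, summing (5) and applying Cauchy–Schwarz gives
$$\sum_{t<k}\nu_t\big(r^{[t]\top}S_{j_t}r^{[t]}\big)^{1/2}\le(\nu k)^{1/2}\|y\|. \tag{6}$$
Since $R^{1/2}$ is a seminorm, (2) and (6) show that the fitted function $F$ after $k$ steps satisfies $R(F)\le\nu k\|y\|^2/(n\lambda)$.

Let $y$ be a unit eigenvector of $\Omega$ for the eigenvalue $\omega$. If $\|r^{[k]}\|\le1/2$, the fitted values $f=y-r^{[k]}$ satisfy $\langle f,y\rangle\ge1/2$. Hence $R(F)\ge f^\top\Omega f\ge\omega/4$, and $\nu k\ge n\lambda\omega/4$. ∎

### B.2 Proof of Proposition 2

Sort the points and let $h_i=x_{i+1}-x_i$. For $2\le i\le n-1$, set
$$\delta_i=\frac{y_{i+1}-y_i}{h_i}-\frac{y_i-y_{i-1}}{h_{i-1}}.$$
By Green and Silverman (1994, Chapter 2), $S_1=(I+n\lambda\Omega)^{-1}$ and $y^\top\Omega y=\delta^\top B^{-1}\delta$. Here $B$ is symmetric and tridiagonal, with $B_{ii}=(h_{i-1}+h_i)/3$ and $B_{i,i+1}=h_i/6$. Diagonal dominance gives $D/6\preceq B\preceq D/2$ for $D=\operatorname{diag}(h_{i-1}+h_i)$. Therefore
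$$c/\Delta\le\omega\le C/\Delta,\qquad \Delta=\min_i\ \min(h_{i-1},h_i)^2(h_{i-1}+h_i).$$
The upper bound follows by bounding each $\delta_i^2$. The lower bound follows by taking $y=e_i$ at the minimizing index.

Use the quantile transform and the exponential representation of uniform spacings. With probability tending to one, all $h_i$ are within constant factors of $E_i/n$, where the $E_i$ are independent standard exponentials. For neighbouring indices,
$$\mathbb P\big(E_i^2(E_i+E_{i\pm1})<\epsilon\big)\le\mathbb E\sqrt{\epsilon/E_{i\pm1}}=\sqrt{\pi\epsilon}.$$
A union bound with $\epsilon=cn^{-2}$ shows that typically $\Delta\ge cn^{-5}$.

Conversely, the smallest $E_i$ with even index is typically at most $C/n$, and its left neighbour is an independent standard exponential. Thus typically $\Delta\le Cn^{-5}$. Finally, $\mu=(1+n\lambda\omega)^{-1}$, and Proposition 1 applies. ∎

### B.3 Proof of Theorem 1: Upper Bound

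We use only the first $d'=\min(d,3)$ covariates.

**Step 1: a random forest.** Fix a small $\delta>0$. For $j\le d'$, join two observations by an edge of colour $j$ if their $j$th coordinates are consecutive in sorted order and differ by less than $\delta/n$. Call the resulting multigraph $\Gamma$. Each colour class is a disjoint union of paths.

Consider $\epsilon_0$ prescribed coloured edges on $s$ vertices, with no monochromatic cycle. They are all present with probability at most $M^s(2\delta/n)^{\epsilon_0}$. The expected number of cycles in $\Gamma$, including double edges, is therefore at most $\sum_{s\ge2}(6M\delta)^s$. By Cayley's formula, the expected number of subtrees on $s$ vertices is at most
$$\frac{n^s}{s!}\,s^{s-2}\,3^{s-1}M^s(2\delta/n)^{s-1}\le eMn\,(6eM\delta)^{s-1}.$$
Take $s=\lceil\log n\rceil$ and $\delta$ small. Typically, $\Gamma$ is then a forest whose components have at most $\log n$ vertices.

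**Step 2: cluster sums.** A *$j$-cluster* is a component of the edges of colour $j$, possibly a single point. Clusters of different colours count as different objects. For a cluster $Q$, write $s_Q=\sum_{i\in Q}r_i$.

The intervals spanned by different $j$-clusters are at least $\delta/n$ apart. Let $\varphi_Q$ equal one on the interval spanned by $Q$ and fall to zero within distance $\delta/(2n)$ on each side, using a rescaled copy of $3t^2-2t^3$. Then $\int\varphi_Q''^2\le192(n/\delta)^3$, and (3) gives
$$\sum_{j\le d'}r^\top S_jr\ge cn^{-4}\sum_Qs_Q^2. \tag{7}$$

**Step 3: a Poincaré inequality.** Join each point to the $d'$ clusters containing it. This incidence graph arises from $\Gamma$ by replacing monochromatic paths with stars, so it is a forest. Root each component at a cluster. Every point $i$ then has $d'-1$ child clusters. Let $Q(i)$ be one with the fewest points below it, and note that $i\mapsto Q(i)$ is injective.

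Write $i\to i'$ if $i'$ is a child of $Q(i)$. Then $r_i=s_{Q(i)}-\sum_{i':\,i\to i'}r_{i'}$. Iterating gives
$$r_i=\sum_{i'\in D(i)}\pm s_{Q(i')},$$
where $D(i)$ consists of $i$ and the points reachable from it by arrows. Let $\tau(i)\le\log n$ be the number of points in the subtree rooted at $i$. Since $|D(i)|\le\tau(i)$, Cauchy–Schwarz yields
$$\|r\|^2\le\sum_{i'}s_{Q(i')}^2\sum_{i:\,i'\in D(i)}\tau(i).$$

The inner sum runs along a single chain of arrows, so it is at most $(\log n)^2$. If $d'=3$, each point has two child clusters and we chose the smaller one. Then $i\to i'$ implies $\tau(i)\ge2\tau(i')$, and the inner sum is at most $2\log n$.

Together with (7), this gives $\mu\ge cn^{-4}(\log n)^{-2}$ for $d=2$ and $\mu\ge cn^{-4}(\log n)^{-1}$ for $d\ge3$. Apply Proposition 1. ∎

### B.4 Proof of Theorem 1: Lower Bound

By Proposition 1, it suffices to show that typically $\omega\ge cn^3L^2$ for $d=2$ and $\omega\ge cn^3L$ for $d\ge3$.

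Deleting observations cannot increase $\omega$, as one sees by extending a response with zeros. The design distribution is a mixture that gives weight $1/M$ to the uniform distribution. With probability tending to one, we can therefore extract $\lfloor n/(2M)\rfloor$ i.i.d. uniform points. So we may assume that the design is uniform.

Call the first $n_0=\lfloor n/2\rfloor$ points the *background*, and define
$$\mathcal H=\{G\in\mathcal A:G(x_i)=0\text{ for }i\le n_0\}.$$

**Step 1: the background controls $\mathcal H$.** We show that typically, for all $G=\sum_jg_j\in\mathcal H$,
$$\int G^2\le C\Big(\frac{\log n}{n}\Big)^4R(G),\qquad \max_j\|g_j'\|_\infty^2\le C\,\frac{(\log n)^4}{n}R(G), \tag{8}$$
and that there is a set $W\subset[0,1]^d$ of measure at least $1/2$ with
$$G(w)^2\le Cn^{-3}R(G)\qquad\text{for all }w\in W,\ G\in\mathcal H. \tag{9}$$

*Proof of (8).* Take $q=\lfloor n_0/(64(d+1)\log n)\rfloor$. Any $U\in V_q$ is an $L^2$-orthogonal sum of a constant and $d$ centred components $u_j$. These satisfy $\|u_j\|_\infty^2\le4q\int u_j^2$. Hence $\|U\|_\infty^2\le4(d+1)q\int U^2$.

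Apply (C2) in an orthonormal basis of $V_q$. With probability tending to one,
$$\int U^2\le\frac2{n_0}\sum_{i\le n_0}U(x_i)^2\qquad\text{for all }U\in V_q.$$
By (C1), we may also assume that no cell contains more than $6n_0/q$ background points. For $G\in\mathcal H$, we have $G_q=G_q-G$ on the background. Thus (4) gives $\int G_q^2\le12dq^{-4}R(G)$, and the first part of (8) follows from the first part of (4).

For the second part, use the rescaled Sobolev inequality
$$\sup_Jg'^2\le C\Big(n^3\int_Jg^2+n^{-1}\int_Jg''^2\Big)$$
on intervals $J$ of length $1/n$. Apply it to the centred components of $G$, whose squared $L^2$ norms are at most $\int G^2$.

*Proof of (9).* We use exchangeability of leverages, a device that also appears in Mourtada and Rosasco (2022). Add an independent uniform point $x_0$ to the background. For small $\eta>0$, let $q=\lceil\eta n\rceil$ and $A=\eta^{-2}$. Let $J$ index the points for which each of their $d$ cells contains at most $A$ of the $n_0+1$ points. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the evaluation vectors of $V_q$. Call $i$ *regular* if $i\in J$ and $\Pi_{ii}\le1/2$.

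Since $\operatorname{tr}\Pi\le2dq$, at most $4dq$ indices in $J$ are not regular. Each cell of $x_0$ contains on average $1+n_0/q\le2/\eta$ points. Markov's inequality and exchangeability give, for large $n$,
$$\mathbb P(0\text{ is not regular})\le2d\eta+\frac{4dq}{n_0+1}\le11d\eta .$$

If $0$ is regular, then $u=(I-\Pi)e_0$ is orthogonal to $V_q$, with $u_0\ge1/2$ and $\|u\|\le1$. For $G\in\mathcal H$,
$$u_0G(x_0)=\sum_{i\in J}u_i\,(G-G_q)(x_i).$$
By (4), $G(x_0)^2\le4dAq^{-3}R(G)$. Let $W$ be the set of points at which this bound holds for all $G\in\mathcal H$. It depends only on the background. By Markov's inequality, it has measure below $1/2$ with probability at most $22d\eta$. This proves (9).

From now on, fix a background satisfying (8) and (9).

**Step 2: good tuples.** Call $(w_1,\dots,w_m)$ *good* if
$$\sum_{b\le m}G(w_b)^2\le Cn^{-3}R(G)\qquad\text{for all }G\in\mathcal H. \tag{10}$$
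We claim that, for $m\le L$ and large $n$, an i.i.d. uniform tuple is good with probability at least $2^{-m-1}$.

By (8), $R^{1/2}$ is equivalent on $\mathcal H$ to the Sobolev norm $(\int G^2+R(G))^{1/2}$. It therefore makes $\mathcal H$ a Hilbert space with a reproducing kernel $\kappa$. For $w\in W$, (9) and (8) give
$$\kappa(w,w)\le Cn^{-3},\qquad \int\kappa(w,w')^2dw'\le C\Big(\frac{\log n}n\Big)^4\kappa(w,w)\le C\frac{(\log n)^4}{n^7}.$$

All $w_b$ lie in $W$ with probability at least $2^{-m}$. The probability that some pair $a\ne b$ has $w_a\in W$ and $|\kappa(w_a,w_b)|>n^{-3}/m$ is at most $Cm^4(\log n)^4/n=o(2^{-m})$. If the first event occurs and the second does not, the matrix $(\kappa(w_a,w_b))_{a,b}$ has norm at most $Cn^{-3}$. This is (10).

**Step 3: two patterns.** Divide each axis into $K=\lceil n(\log n)^4\rceil$ equal *bins*. A *pattern* is a tree on $\ell$ vertices whose edges are labelled by covariates. Points $z_1,\dots,z_\ell$ are *linked* if, for every edge $\{a,b\}$ with label $j$, the coordinates $z_{aj}$ and $z_{bj}$ lie in the same bin. Independent uniform points are linked with probability $K^{1-\ell}$.

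For each pattern below, we define weights $v\in\mathbb R^\ell$ and recombine coordinates of the $z_a$ into $m\le\ell$ points $w_b$. If linked coordinates were exactly equal, every additive $G$ would satisfy
$$\sum_av_aG(z_a)=\sum_{b\le m}\pm G(w_b). \tag{11}$$

*The star, for $d\ge3$.* For each $j\in[d]$, join a centre to $s$ leaves by edges labelled $j$, so that $\ell=1+ds$. Give weight $-s$ to the centre and weight $1$ to each leaf. The contributions of the linked coordinates cancel. In every covariate, $m=(d-1)s$ unlinked leaf coordinates remain. Assemble them in a fixed order into $w_1,\dots,w_m$. Then (11) holds, and $\|v\|^2/m\ge s/(d-1)$.

*The staircase, for $d=2$.* Let $\ell=2m-1$. Put $j(a)=1$ for even $a$ and $j(a)=2$ for odd $a$, and join $a$ to $a+1$ with label $j(a)$. Define
$$t_0=z_{11},\qquad t_a=z_{a,j(a)}\ \ (1\le a\le\ell),\qquad \theta_a=g_{j(a)}(t_a).$$
With exact equality of linked coordinates, $G(z_a)=\theta_{a-1}+\theta_a$. The indices $b-1$ and $2m-b$ have opposite parity. Hence $t_{b-1}$ and $t_{2m-b}$ are the two coordinates of a point $w_b$ with $G(w_b)=\theta_{b-1}+\theta_{2m-b}$. For $v_a=(-1)^{a-1}\min(a,2m-a)$, comparing coefficients gives
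$$\sum_{a=1}^{2m-1}v_a(\theta_{a-1}+\theta_a)=\sum_{b=1}^m(-1)^{b-1}(\theta_{b-1}+\theta_{2m-b}).$$
This is (11), and $\|v\|^2/m\ge m^2/3$.

Take the largest pattern of the relevant kind with $\ell\le L/10$. In both cases $\|v\|_1\le\ell^2\le(\log n)^2$. A linked tuple can be aligned exactly by moving at most one coordinate of each point by at most $1/K$, without changing the $w_b$. For $G\in\mathcal H$, (8) bounds the resulting error in (11) by
$$\|v\|_1K^{-1}\max_j\|g_j'\|_\infty\le C\,(n^{-3}R(G))^{1/2}.$$
If the tuple is linked and its recombined points are good, (10) therefore gives
$$\Big|\sum_av_aG(z_a)\Big|\le C\,(mn^{-3}R(G))^{1/2}\qquad\text{for all }G\in\mathcal H. \tag{12}$$

**Step 4: the pattern occurs.** From the points outside the background, form $\ell$ disjoint groups of size $N=\lfloor n/(2\ell)\rfloor$. For large $n$, $1\le K/N\le(\log n)^5$. Let $X$ count the tuples, with $z_a$ taken from group $a$, that are linked and have good recombined points.

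In both patterns, the $w_b$ are i.i.d. uniform, and the conditional probability of being linked given the $w_b$ is $K^{1-\ell}$. By Step 2,
$$\mathbb EX\ge2^{-\ell-1}N^\ell K^{1-\ell}.$$

Tuples without common points are independent. Suppose that two tuples agree exactly in a nonempty set $P$ of positions. There are at most $N^{2\ell-|P|}$ such pairs. Since the pattern is connected, the new points of the second tuple can be ordered so that each is adjacent to a shared or earlier point. Both tuples are therefore linked with probability at most $K^{1-\ell}K^{|P|-\ell}$. Consequently,
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac{4^{\ell+1}}K\sum_{P\ne\emptyset}(K/N)^{|P|}\le\frac{4\cdot8^\ell(\log n)^{5\ell}}{K}\le n^{-1/2+o(1)}.$$
Thus $X>0$ with probability tending to one.

**Step 5: conclusion.** Let $y$ equal $v$ on a tuple counted by $X$, and zero elsewhere. Every additive interpolant $G$ of $y$ lies in $\mathcal H$, and the left side of (12) equals $\|v\|^2$. Hence $R(G)\ge cn^3\|v\|^4/m$, so
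$$\omega\ge cn^3\|v\|^2/m .$$
This is at least $cn^3L^2$ for the staircase and $cn^3L$ for the star. ∎

### B.5 Proof of Corollary 1

For $d=1$, let $u$ be a unit eigenvector of $S_1$ with eigenvalue $\mu$. Every run satisfies
$$|\langle u,r^{[k]}\rangle|\ge(1-\nu k\mu)\,|\langle u,y\rangle|.$$
Given the design, $\langle u,y\rangle$ is Gaussian with variance $\sigma^2$, so typically $|\langle u,y\rangle|\ge c\sigma$. Now use $\mu\le Cn^{-6}$.

For $d\ge2$, typically $\|y\|^2\le Cn$. Combine Proposition 1 with the bound $\mu\ge cn^{-4}(\log n)^{-2}$ from Appendix B.3. ∎

### B.6 Proof of Theorem 2(a)

Each event used here has probability tending to one. Let $q=\lfloor n/(4d)\rfloor$, so that $q\ge n/(8d)$ for large $n$ and $\dim V_q\le n/2$. Let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the evaluation vectors of $V_q$. For an independent standard Gaussian $\varepsilon$, put $u=\Pi\varepsilon$. Then $n/3\le\|u\|^2\le2n$.

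With $\psi$ from Appendix A.1, define positive semi-definite matrices
$$(\Psi_j)_{ii'}=\int\psi(x_{ij},s)\,\psi(x_{i'j},s)\,ds.$$
Since $u$ is orthogonal to $V_q$, we have $\langle u,g_{[j]}\rangle^2\le u^\top\Psi_ju\int g''^2$ for every $g$. By (2), $u^\top S_ju\le u^\top\Psi_ju/(n\lambda)$.

The matrix $\Psi_j$ is block diagonal by cells, with diagonal entries at most $q^{-3}$. By (C1), each cell contains at most $48d+3\log n\le Cn/\log n$ points. Thus
$$\operatorname{tr}\Psi_j\le nq^{-3},\qquad\|\Psi_j\|\le Cnq^{-3}/\log n .$$
Apply (C3) to $\Pi\Psi_j\Pi$ with $t=2\log n$, and take a union bound over $j$. This gives $\max_ju^\top S_ju\le Cq^{-3}$. By Cauchy–Schwarz and (6), every run on every response satisfies
$$|\langle u,y-r^{[k]}\rangle|\le\sum_{t<k}\nu_t\,|u^\top S_{j_t}r^{[t]}|\le C(\nu kq^{-3})^{1/2}\|y\|. \tag{13}$$

Take $y=u$. If $\|r^{[k]}\|\le\|u\|/2$, the left side is at least $\|u\|^2/2$. Hence $\nu k\ge cnq^3\ge cn^4/d^3$.

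In model (1), let $\varepsilon$ be the actual noise and $f=(f^*(x_i))_i$. Then $\|y\|\le C\sqrt n$ and
$$\langle u,y\rangle=\sigma\|u\|^2+\langle\varepsilon,\Pi f\rangle\ge\sigma n/4.$$
For $\nu k\le cnq^3$, (13) gives $\langle u,r^{[k]}\rangle\ge\sigma n/5$. Since $\|u\|^2\le2n$, we obtain $\|r^{[k]}\|^2\ge\sigma^2n/50$. ∎

### B.7 Proof of Theorem 2(b)

Fix a smooth function $\varphi$ supported in $[0,1]$, with $|\varphi|\le1$, $\varphi(1-t)=-\varphi(t)$ and $a=\int\varphi^2>0$. Let $\eta>0$ be a small absolute constant, assume $d\ge\eta^{-1}\log n$, and put $q=\lceil n/(\eta d)\rceil$. Define the $n\times dq$ matrix
$$Z_{i,(j,b)}=\varphi(qx_{ij}-b+1),\qquad j\in[d],\ b\in[q].$$
Averaging (3) over $j$ gives
$$\mu\ge\frac{c}{d\,n\,q^3}\,\lambda_{\min}(ZZ^\top).$$
Since $q\le2n/(\eta d)$, it suffices to prove $\lambda_{\min}(ZZ^\top)\ge ad/4$.

Each diagonal entry of $ZZ^\top$ is a sum of $d$ independent variables in $[0,1]$ with mean $a$. By Hoeffding's inequality, all these entries are at least $ad/2$, except with probability at most $ne^{-a^2d/2}$. This tends to zero for small $\eta$.

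We bound the off-diagonal part $\Theta$ by adapting the moment comparison of Bandeira and van Handel (2016). Let $p=\lceil\log n\rceil$. Expand $\operatorname{tr}\Theta^{2p}$ over closed walks of length $4p$ that alternate between rows and columns of $Z$, with successive rows distinct.

The expectation of a walk factorizes over the pairs $(i,j)$ that it uses. A factor vanishes if two different values of $b$ occur, since their supports do not overlap. It also vanishes if its single edge has odd multiplicity, by antisymmetry of $\varphi$. Otherwise it lies in $[0,1/q]$. Only walks in which all edges have even multiplicity contribute.

Group these walks into *shapes*, identifying walks that differ by a relabelling of rows and columns. A shape with $s$ rows and $s'$ columns has at least $s+s'-1$ distinct edges. Its total contribution is at most
$$n^s(dq)^{s'}q^{-(s+s'-1)}=n\,(n/q)^{s-1}d^{s'}.$$

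Let $Y$ be a $\rho\times\rho'$ matrix of independent signs, with $\rho=\lceil n/q\rceil+2p$ and $\rho'=d+2p$. The matrix $YY^\top-\rho'I$ has zero diagonal. In the expected trace of its $2p$th power, each of the same shapes contributes exactly its number of labellings. Because $s,s'\le2p$, that number is at least $(n/q)^{s-1}d^{s'}$. Therefore
$$\mathbb E\operatorname{tr}\Theta^{2p}\le n\rho\,\mathbb E\|YY^\top-\rho'I\|^{2p}\le n\rho\,\big[C(\sqrt{\rho\rho'}+\rho)\big]^{2p},$$
where the last step integrates (C4) and uses $p\le\rho$.

For small $\eta$, we have $\rho\le6\eta d\le n$ and $\rho'\le2d$, and hence $(n\rho)^{1/(2p)}\le e$. Markov's inequality gives $\|\Theta\|\le C\sqrt\eta\,d$ with probability at least $1-e^{-2p}$, for an absolute constant $C$. Choose $\eta$ so that $C\sqrt\eta\le a/4$, and set $C_0=1/\eta$. Then $\mu\ge cd^3/n^4$. Proposition 1 and part (a) give the two-sided bound. ∎
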